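# Square-Root Regret with Document Spaces for Online Learning to Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Online learning to rank tunes a ranker with $d$ parameters from noisy comparisons. Each comparison depends only on the span of the at most $m$ documents that the user examines. This *document space* changes from query to query and is revealed only after the comparison. Wang et al. (2019) used it to reduce the regret of Dueling Bandit Gradient Descent to $O(\sqrt m\,T^{3/4})$.

We prove that the same feedback permits regret
$$O\big((md)^{3/4}\sqrt T\,\log^{5/2}(dT)\big),$$
with no bound on the smoothness of the utilities. The dependence on $T$ is optimal up to logarithms, and the dependence on $d$ is sublinear. Up to logarithms, the bound is a factor $(d/m)^{3/4}$ below the best known rate for general convex bandits. We also prove a lower bound of order $\min\{\sqrt{mdT},\sqrt m\,T^{3/4}\}$, so every $\sqrt T$ guarantee must depend on $d$. The upper bound uses minimax duality and does not give an efficient algorithm.

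## 1 Introduction

An online learning to rank system shows a user the interleaved results of two rankers and infers from clicks which one is better. Dueling Bandit Gradient Descent (DBGD) [2] turns these comparisons into gradient estimates. Its regret over $T$ queries is $O(\sqrt d\,T^{3/4})$.

Wang et al. [1] observed that a comparison says nothing about directions orthogonal to the examined documents. Their algorithm, DBGD-DSP, projects each update onto the document space and has regret $O(\sqrt m\,T^{3/4})$. This saves a factor $\sqrt{d/m}$, but leaves the exponent of $T$ unchanged.

Methods that reach $\sqrt T$ regret for general convex losses adapt their exploration to the remaining uncertainty. The best known bound for them is $\widetilde O(d^{3/2}\sqrt T)$, with numerical feedback [7]. Even if the saving of [1] carried over to this bound, the regret would be linear in $d$. The difficulty is that one exploration distribution must serve every document space that might be revealed.

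We address this by splitting the uncertainty about the best ranker into two parts. The coarse part carries little information, so it can be explored cautiously. The fine part is sub-Gaussian in every direction, so it can be explored more boldly. A single variational problem produces the split and also measures the learner's progress. This gives regret $\widetilde O((md)^{3/4}\sqrt T)$ (Theorem 1), which improves on [1] once $T$ exceeds $md^3$ up to logarithms. Some such condition is necessary, since the bound of [1] cannot be improved when $m^2\le T\le d^2$ (Theorem 2).

## 2 Related Work

DBGD [2] and DBGD-DSP [1] build on the gradient estimator of Flaxman et al. [3]. Kumagai [4] obtained dueling regret $O(d\sqrt{T\log T})$ for a fixed, smooth, strongly convex loss. For changing losses, Lu et al. [5] obtained $T^{3/4}$ in general, roughly $T^{2/3}$ under strong convexity or smoothness, and roughly $\sqrt T$ under both. They measure loss differences against an arbitrary comparator. Neither [4] nor [5] uses document spaces.

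With numerical feedback, Newton methods attain $\widetilde O(d^{3/2}\sqrt T)$ for stochastic [6] and adversarial [7] convex losses. Rajaraman and Han [8] proved a lower bound of order $d^{4/3}\sqrt T$, up to logarithms. The closest low-rank result is that of Saha et al. [9]. They obtain $\widetilde O(\min\{\sqrt{dT},T^{3/4}\})$ when $m=1$, the feedback is numerical, and the direction is announced *before* the action. We treat every $m$, with comparison feedback and a subspace revealed afterwards.

Our proof uses several existing ideas:

- Bounding Bayesian regret by information is due to Russo and Van Roy [10]. Its use with minimax duality for convex bandits is due to Bubeck et al. [11].
- Combining exploration distributions for a few classes of hypotheses follows Lattimore [12], and compressing the unknown parameter follows Dong and Van Roy [13].
- Eldan [14] decomposes measures by trading entropy against covariance. Austin [15] splits measures until their pieces concentrate.
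- Gaussian gradient and Hessian estimates with log-determinant potentials appear in [6, 7]. Integrating by parts before linearizing the link is used in [5].

The new ingredients are the potential (4) and its use with the estimate (9) to handle a subspace that is unknown in advance.

## 3 Method

Section 3.1 states the model. Section 3.2 gives a policy for a known prior over environments. Sections 3.3 and 3.4 compare its regret with the decrease of a potential. Section 3.5 sums these bounds and removes the prior.

### 3.1 Problem Setup

A ranker is a vector $w\in\mathbb R^d$. The environment fixes a best ranker $w^*$ with $\|w^*\|\le R$. In round $t$ it draws:

- a document space $S_t$ of dimension at most $m$, with orthogonal projector $A_t$;
- a differentiable, concave, $L_v$-Lipschitz utility satisfying $v_t(w)=v_t(A_tw)$.

Their law may depend on the *past*, meaning the earlier duels, their outcomes, and the environment's own earlier draws. As in the analysis of [1], it does not depend on the current duel.

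The learner proposes $w_t,w_t'\in\mathbb R^d$, and $w_t'$ wins with probability $\sigma(v_t(w_t')-v_t(w_t))$. The learner then sees the winner and $A_t$. The link $\sigma:\mathbb R\to[0,1]$ is nondecreasing and $L_\sigma$-Lipschitz, with $\sigma(-x)=1-\sigma(x)$. Its derivative is $L_2$-Lipschitz, and $\ell=\sigma'(0)>0$.

Put $\phi=\sigma-\frac12$ and $f_t(w)=v_t(w^*)-v_t(w)$. Let $B_t=\frac12$ if $w_t'$ wins and $B_t=-\frac12$ otherwise, so that $B_t$ has conditional mean $\phi(f_t(w_t)-f_t(w_t'))$. The regret is that of [1], with preference probabilities centered as in [2]:
$$\mathrm{Reg}_T=\sum_{t=1}^T\big[\phi(f_t(w_t))+\phi(f_t(w_t'))\big].$$

A ranker can be best for every query or best on average. We cover both meanings and assume that **one** of the following conditions holds in all rounds.

**(C1)** $w^*$ maximizes $v_t$.

**(C2)** For a constant $\alpha>0$ and all $\|w\|\le2R$,
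$$\mathbb E[f_t(w)\mid\text{past}]\ge\alpha\,\mathbb E\big[\|A_t(w-w^*)\|^2\mid\text{past}\big].$$

Condition (C1) needs no strong concavity. Condition (C2) holds if $w^*$ maximizes $\mathbb E[v_t\mid\text{past}]$ and each $v_t$ is $2\alpha$-strongly concave on the ball of radius $2R$ in $S_t$. This is the strong concavity assumption of [1], restricted to the directions in which $v_t$ varies.

We rescale so that $R=1$. The constants $C,c$, and those in $\lesssim$ and $O(\cdot)$, depend only on the known quantities $L_v,L_\sigma,L_2,\ell$ and, under (C2), $\alpha$. For later use, all lemmas allow (C2) to fail by an additive $1/T$.

We write $\mathsf I$ for mutual information. For random elements $U,O$, let $\mathbb P^\otimes$ be the product of their marginal laws. The standard bound $\int(\sqrt{d\mathbb P}-\sqrt{d\mathbb P^\otimes})^2\le\mathsf I(U;O)$, with the Cauchy–Schwarz and triangle inequalities, gives
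$$|\mathbb Eg-\mathbb E^\otimes g|\le\sqrt{2\,\mathsf I(U;O)\,(\mathbb Eg^2+\mathbb E^\otimes g^2)},\qquad
\sqrt{\mathbb P(F)}\le\sqrt{\mathbb P^\otimes(F)}+\sqrt{\mathsf I(U;O)}\tag{1}$$
for every function $g$ and event $F$ determined by $(U,O)$.

### 3.2 Two-Scale Posterior Dueling

Suppose for now that the environment is drawn from a known, finitely supported prior. Let $T\ge2$, $\iota=\log(2dT)$ and $b=\min\{1,\ell/(4L_2L_v)\}$. Then
$$\ell/2\le\sigma'(x)\le3\ell/2\qquad\text{for }|x|\le2L_vb.\tag{2}$$
Set
$$\tau=\frac b{16\iota},\qquad \epsilon=\frac\tau{dT},\qquad J=\lceil\log_2T\rceil,\qquad \Gamma=4d\log\frac1\epsilon,$$
$$\kappa=\frac{\tau^2}{J\Gamma},\qquad\lambda=\frac{\tau^2}{\sqrt{mJ\Gamma}},\qquad\beta=\sqrt{\frac{J\Gamma}m}.$$
These parameters satisfy
$$\kappa\le\lambda\le\tau^2/m,\qquad\beta\kappa=\lambda,\qquad\beta\lambda=\lambda^2/\kappa=\tau^2/m.\tag{3}$$

Let $Y$ be the point nearest to $w^*$ in a fixed $\epsilon$-net of the unit ball with at most $(3/\epsilon)^d$ points. A *code* for a law of $Y$ is a pair of finite-valued random variables $(K,Q)$, jointly distributed with $Y$, where $K\in\{1,\dots,J+1\}$. We call $K$ the class and $Q$ the cell. Write $p_j=\mathbb P(K=j)$, and ignore classes of probability zero. For $j\le J$, let $\mu_j=\mathbb E[Y\mid K=j]$ and
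$$\Sigma_j=\epsilon^2I+\lambda\,\mathbb E[\operatorname{Cov}(Y\mid K,Q)\mid K=j]+\kappa\operatorname{Cov}(Y\mid K=j).$$
Thus variation within cells receives the larger weight $\lambda$. Set $\mu_{J+1}=0$ and $\Sigma_{J+1}=0$. Define
$$\Psi=\min_{\text{codes}}\Big\{\Gamma\,\mathbb E[K-1]+\sum_{j\le J}p_j\Big[\beta\,\mathsf I(Y;Q\mid K=j)+\log\det\frac{\Sigma_j}{\epsilon^2}\Big]\Big\}.\tag{4}$$

The minimum is attained. Within a class, the conditional laws of $Y$ given $Q$ matter only through their average, their average entropy and their average covariance. Carathéodory's theorem therefore bounds the number of cells needed, and the cost is continuous on the resulting compact set of codes.

Under (C1), take $\rho=1$ and $n=\lceil2/b\rceil$. Under (C2), take
$$\rho=\min\Big\{1,\frac{\alpha\ell}{8L_2L_v^2}\Big\},\qquad n=\Big\lceil\max\Big\{\frac2b,\frac{2L_2L_v^2}{\alpha\ell}\Big\}\Big\rceil.$$

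> **Algorithm 1: Two-Scale Posterior Dueling.** In each round:
>
> 1. Select, measurably, an optimal code for the posterior law of $Y$. Let $\gamma_j=\mathcal N(\mu_j,\Sigma_j)$.
> 2. Draw the *type* of the duel: local $j$ with probability $p_j/2$, or bridge $(i,j)$ with probability $p_ip_j/2$.
> 3. For local $j$, draw independent standard Gaussians $\xi',\eta\in\mathbb R^d$ and put $\xi=\sqrt{1-\rho^2}\,\xi'+\rho\eta$. Propose $(\mu_j+\Sigma_j^{1/2}\xi,\ \mu_j+\Sigma_j^{1/2}\xi')$.
> 4. For bridge $(i,j)$, independently draw $Z_0\sim\gamma_i$, $Z_n\sim\gamma_j$ and a uniform $k\in\{1,\dots,n\}$. Propose $(Z_k,Z_{k-1})$, where $Z_k=Z_0+\frac kn(Z_n-Z_0)$.
> 5. Observe $B_t$ and $A_t$, and update the posterior.

Every code has $\operatorname{tr}\Sigma_j\le3\tau^2$. For $X\sim\gamma_j$ this gives $\mathbb E\exp(\|X-\mu_j\|^2/(12\tau^2))\le\sqrt2$, and hence
$$\mathbb P(\|X-\mu_j\|>b)\le T^{-2}.\tag{5}$$

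Optimality of the code provides the regularity that an arbitrary posterior lacks.

**Lemma 1.** *We have $0\le\Psi\le\Gamma/2$. An optimal code has the following properties.*

*(a) $p_{J+1}\le1/T$.*

*(b) On $\{K=j\}$ with $j\le J$, we have $\kappa\|\Sigma_j^{-1/2}(Y-\mu_j)\|\le\tau$.*

*(c) In every cell of a class $j\le J$, the vector $e=\Sigma_j^{-1/2}(Y-\mathbb E[Y\mid K,Q])$ satisfies, for all $v\in\mathbb R^d$,*
$$\mathbb E[\exp\langle v,e\rangle\mid K,Q]\le\exp\big(\beta\|v\|^2/(4\lambda)\big).$$

*Proof.* Every term in (4) is nonnegative. For a class with a single cell, the bracket is at most $\Gamma/2$, because $\Sigma_j\preceq I$. This bounds $\Psi$.

(a) Merge all classes $j,\dots,J+1$ into a single cell of class $j$. This reduces the first term of (4) by at least $\Gamma\,\mathbb P(K>j)$. It increases the rest by at most $\frac\Gamma2\mathbb P(K\ge j)$. Optimality gives $\mathbb P(K>j)\le\frac12\mathbb P(K\ge j)$ for every $j\le J$, so $p_{J+1}\le2^{-J}$.

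(b) For $M\succ0$, let $\psi(M)=\operatorname{tr}M-d-\log\det M\ge0$. The $j$th summand of (4) equals the minimum of $\mathbb E[\mathbf 1_{K=j}U(Y)]$, where
$$\begin{aligned}U(w)={}&\beta\,\mathrm{KL}(\mathbb P_{Q\mid Y=w,K=j}\,\|\,\nu)+\lambda\,\mathbb E\big[\|w-c_Q\|_M^2\mid Y=w,K=j\big]\\&+\kappa\|w-\mu\|_M^2+\psi(\epsilon^2M).\end{aligned}$$
The minimum is over laws $\nu$, points $c_Q$ and $\mu$, and matrices $M\succ0$. It is attained with $\mu=\mu_j$ and $M=\Sigma_j^{-1}$.

Move an event $\{Y=w,K=j\}$ of probability $p>0$ to class $J+1$. Keeping the old minimizers shows that the $j$th summand decreases by at least $pU(w)$. The first term of (4) increases by at most $pJ\Gamma$. All terms of $U$ are nonnegative, so optimality gives $\kappa\|\Sigma_j^{-1/2}(w-\mu_j)\|^2\le J\Gamma$. This is (b).

(c) Consider a cell of conditional probability $p>0$ in class $j$, and let $\pi$ be the law of $Y$ in that cell. Take $\pi'\ll\pi$, and let $h$ be the mean of $\pi'$ minus that of $\pi$. For small $\omega>0$, split the cell in two according to $\pi=\omega\pi'+(1-\omega)\pi''$.

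The information $\mathsf I(Y;Q\mid K=j)$ increases by $p\omega\,\mathrm{KL}(\pi'\|\pi)+O(\omega^2)$. The matrix $\Sigma_j$ decreases by $\lambda p\frac\omega{1-\omega}hh^\top$. Letting $\omega\to0$, optimality gives
$$\lambda\|\Sigma_j^{-1/2}h\|^2\le\beta\,\mathrm{KL}(\pi'\|\pi).$$
By the Gibbs variational formula,
$$\log\mathbb E_\pi\exp\langle v,e\rangle=\max_{\pi'}\big\{\langle v,\Sigma_j^{-1/2}h\rangle-\mathrm{KL}(\pi'\|\pi)\big\}\le\frac{\beta\|v\|^2}{4\lambda}.\qquad\square$$

### 3.3 Decrease of the Potential

Let $\Phi$ be $\Psi$ plus the Shannon entropy of $Y$, both computed under the current posterior. Then $0\le\Phi\lesssim d\iota$.

Fix a round, condition on the learner's history, and omit the index $t$. Let $O$ contain the type, the learner's random draws, the outcome $B$ and the projector $A$. For the analysis, generate $(K,Q)$ from $Y$ according to the optimal code, independently of everything else given $Y$. Note that $A$ may be correlated with $Y$.

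Let $\Sigma_j(O)$ be the matrix $\Sigma_j$ computed for this same code under the conditional law given $O$. Write $\mathbb E_j$ and $\mathsf I_j$ for quantities conditional on $K=j$ and on the type being local $j$. For $j\le J$, define
$$\Delta_j=\mathsf I_j(Y;O)+\beta\,\mathsf I_j(Q;O)+\mathbb E_j\log\frac{\det\Sigma_j}{\det\Sigma_j(O)}.\tag{6}$$

**Lemma 2.** *Each term in (6) is nonnegative. The expected decrease $\Delta$ of $\Phi$ in the round satisfies*
$$\Delta\ge\mathsf I(K;O)+\tfrac12\sum_{j\le J}p_j^2\Delta_j.$$

*Proof.* The entropy decreases in expectation by $\mathsf I(Y;O)=\mathsf I(K;O)+\mathsf I(Y;O\mid K)$.

To bound the new value of $\Psi$ from above, reuse the code $(K,Q)$. The first term of (4) is unchanged in expectation. Since $Q$ is independent of $O$ given $(Y,K)$,
$$\mathsf I(Y;Q\mid K=j)-\mathsf I(Y;Q\mid K=j,O)=\mathsf I(Q;O\mid K=j).$$
Thus $\Delta-\mathsf I(K;O)$ is at least the $p_j$-weighted sum of the expressions (6), taken conditionally on $K=j$ alone.

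The type is part of $O$ and is independent of $(Y,K,Q)$, so each expression is an average over types. For every type, all three terms are nonnegative. For the last one this follows from $\mathbb E[\Sigma_j(O)\mid K=j,\text{type}]\preceq\Sigma_j$ and concavity of $\log\det$. In class $j$, keep only the type local $j$, which has probability $p_j/2$. $\square$

### 3.4 Bias and Variance of the Regret Estimate

Let $r_{ij}=\mathbb E[f(X)\mid K=i]$, where $X\sim\gamma_j$ is drawn independently. In this section we prove that
$$r_{jj}\lesssim\sqrt{m\Delta_j/\lambda}+1/T\qquad(j\le J).\tag{7}$$
Since $r_{jj}\lesssim1$, we may assume $\Delta_j\le1$.

Throughout the section we work under $\mathbb E_j$ and omit the index $j$. Write $r=r_{jj}$ and $\delta=\Delta_j$, and call the proposed rankers $X,X'$. Define
$$y=\Sigma^{-1/2}(Y-\mu),\qquad q=\mathbb E[y\mid Q],\qquad e=y-q,\qquad z=\lambda e+\kappa y.$$
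Here $q$ is the coarse part of $y$ and $e$ is the fine part. Also put
$$D=\epsilon^2\Sigma^{-1},\qquad N_0=D+\lambda ee^\top+\kappa yy^\top,\qquad N=\mathbb E[N_0\mid O],\qquad\bar e=\mathbb E[e\mid Q,O].$$
The definition of $\Sigma$ says that $\mathbb EN_0=I$.

Let $P$ be the orthogonal projector onto the range of $\Sigma^{1/2}A$. It is determined by $O$ and has rank $m'\le m$. Set
$$x=P\xi,\qquad s=P\eta/\rho,\qquad\zeta=\langle z,x\rangle.$$
Let $\mathcal E$ be the event that $\|Pz\|\le1$, $|\zeta|\le\frac12$, and both $X$ and $X'$ are within distance $b$ of $\mu$.

**Lemma 3.** *We have $\sqrt{\mathbb P(\mathcal E^c)}\lesssim\sqrt\delta+1/T$, and*
$$\lambda\,\mathbb E\|\bar e\|^2\le\delta,\qquad\mathbb E\|N^{1/2}-I\|_F^2\le\delta,\qquad\mathbb E\operatorname{tr}(PN_0)\le4m.\tag{8}$$

*Proof.* Let $M=\Sigma^{-1/2}\Sigma(O)\Sigma^{-1/2}$. Expanding the conditional covariances gives
$$M\preceq N-\lambda\,\mathbb E[\bar e\bar e^\top\mid O].$$
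Consequently,
$$\delta\ge-\mathbb E\log\det M\ge\mathbb E\operatorname{tr}(I-M)\ge\lambda\,\mathbb E\|\bar e\|^2.$$
Since $M\preceq N$, $\mathbb EN=I$, and $h-1-\log h\ge(\sqrt h-1)^2$ for $h>0$, we also have
$$\delta\ge-\mathbb E\log\det N=\mathbb E\psi(N)\ge\mathbb E\|N^{1/2}-I\|_F^2.$$
Hence $\mathbb E\operatorname{tr}(PN_0)=\mathbb E\|PN^{1/2}\|_F^2\le2m+2\delta\le4m$. This proves (8).

Now consider the product law of $(Y,Q)$ and $O$. Under it, $z$, $P$ and $\xi$ are independent. For an independent standard Gaussian $g$, Lemma 1(c) and (3) give
$$\mathbb E^\otimes\exp\frac{\|\lambda Pe\|^2}{2\tau^2}=\mathbb E^\otimes\exp\frac{\langle Pg,\lambda e\rangle}\tau\le\mathbb E\exp\frac{\|Pg\|^2}{4m}\le\sqrt2.$$
Lemma 1(b) gives $\|\kappa y\|\le\tau$, so $\mathbb E^\otimes\exp(\|Pz\|^2/(4\tau^2))\le3$. Therefore
$$\mathbb P^\otimes\big(\|Pz\|^2>1/(16\iota)\big)\le3\exp(-4\iota).$$
Given $z$ and $P$ with $\|Pz\|^2\le1/(16\iota)$, the Gaussian $\zeta$ has $|\zeta|>\frac12$ with probability at most $2\exp(-2\iota)$. Together with (5), this shows $\mathbb P^\otimes(\mathcal E^c)\lesssim T^{-2}$. Apply (1), using $\mathsf I(Y,Q;O)=\mathsf I(Y;O)\le\delta$. $\square$

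We now build the regret estimate. Let $\chi=0$ under (C1) and $\chi=1$ under (C2). Consider the vector field
$$V(\xi)=(1+\zeta)(x-Py)-PDx-\chi Pz,$$
and let $\Lambda=\langle s,V\rangle-\operatorname{div}_\xi V$. Since
$$\operatorname{div}_\xi V=(1+\zeta)m'+\zeta-z^\top Py-\operatorname{tr}(PD),$$
we obtain
$$\Lambda=-\langle s,y\rangle+\big\langle(\langle s,x\rangle-m'-1)x-\chi s,\ z\big\rangle+\langle sx^\top-P,\ I-D-yz^\top\rangle.\tag{9}$$
The last bracket is the Frobenius inner product.

We have $\mathbb Ey=\mathbb Ez=0$ and $\mathbb E[yz^\top]=I-D$. Thus $B\Lambda$ would have mean zero if the observation were independent of $Y$. On the other hand, its mean controls the regret.

**Lemma 4.** $\ \mathbb E[B\Lambda]\ge\frac\ell4r-C(\sqrt\delta+1/T)$.

*Proof.* Put $\dot\sigma=\sigma'(f(X)-f(X'))$. Condition on $\xi'$ and $(f,A,Y,Q)$. Gaussian integration by parts in $\xi$, applied to $\phi(f(X)-f(X'))$, gives
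$$\mathbb E[B\Lambda]=\mathbb E\big[\dot\sigma\,\langle\Sigma^{1/2}\nabla f(X),V\rangle\big].$$
The gradient of $f$ lies in the document space, so $P$ fixes $\Sigma^{1/2}\nabla f(X)$. Moreover, $\|Y-w^*\|\le\epsilon$ and $\|\Sigma^{1/2}D\|\le\epsilon$. The inner product therefore differs by at most $L_v\epsilon(|1+\zeta|+\|x\|)$ from
$$\Xi=(1+\zeta)G-\chi\langle\Sigma^{1/2}\nabla f(X),Pz\rangle,\qquad\text{where }G=\langle\nabla f(X),X-w^*\rangle.$$
Convexity gives $G\ge f(X)$.

By (8), (3) and Lemma 1(b), $\mathbb E\|Pz\|^2\le8\lambda m+2\tau^2\le1$. Hence $\mathbb E[B\Lambda]=\mathbb E[\dot\sigma\Xi]+O(1/T)$.

Given $(z,P)$, both $\zeta$ and $X$ are Gaussian. It follows that $f(X)$, $(1+\zeta)f(X)$, $(1+\zeta)G$ and $\Xi$ have bounded second moments. By Cauchy–Schwarz and Lemma 3, restricting any of them to $\mathcal E$ changes its mean by $O(\sqrt\delta+1/T)$. The same is true of $\dot\sigma\Xi$.

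*Case (C1).* Here $f\ge0$. On $\mathcal E$ we have $1+\zeta\ge\frac12$ and, by (2), $\dot\sigma\ge\ell/2$. Thus $\dot\sigma\Xi\ge\frac\ell4f(X)$ on $\mathcal E$, which proves the claim.

*Case (C2).* A second integration by parts gives $\mathbb E\langle\Sigma^{1/2}\nabla f(X),Pz\rangle=\mathbb E[\zeta f(X)]$. Therefore
$$\mathbb E\,\Xi=r+\mathbb E[(1+\zeta)(G-f(X))]\ge r-C(\sqrt\delta+1/T).$$
Let $W=\mathbb E\|A(X-w^*)\|^2$. Conditioning on $K$ only reweights the environment and its past, so (C2) and (5) give $\alpha W\le r+C/T$. Also,
$$\mathbb E\|A\Sigma^{1/2}\|_F^2\le W,\qquad\mathbb E\|A(X-X')\|^2\le2\rho^2W.$$
On $\mathcal E$,
$$|\dot\sigma-\ell|\,|\Xi|\le L_2L_v^2\,\|A(X-X')\|\Big(\tfrac32\|A(X-w^*)\|+\|A\Sigma^{1/2}\|_F\Big).$$
The right side has mean at most $4L_2L_v^2\rho W\le\frac\ell2r+C/T$. Hence $\mathbb E[\dot\sigma\Xi]\ge\frac\ell2r-C(\sqrt\delta+1/T)$. Since $r\ge-C/T$, the claim follows. $\square$

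The next lemma bounds the same mean using the low rank of the document space.

**Lemma 5.** $\ \mathbb E[B\Lambda]\lesssim\sqrt{m\delta/\lambda}$.

*Proof.* Define the following functions of $O$:
$$u=B\big((\langle s,x\rangle-m'-1)x-\chi s\big),\qquad a=-Bs+\kappa u,\qquad H=B(sx^\top-P).$$
Since $D+yz^\top=N_0+\lambda qe^\top$, equation (9) becomes
$$B\Lambda=\langle a,q\rangle+\langle a+\lambda u-\lambda H^\top q,\ e\rangle+\langle H,I-N_0\rangle.\tag{10}$$

Condition on $(Y,Q,P)$. In an orthonormal basis of the range of $P$, the pairs $(s_i,x_i)$ are independent centered Gaussians with bounded variances and $\mathbb E[s_ix_i]=1$. Thus $\langle s,x\rangle-m'$ and $\|x\|$ have fourth moments $O(m^2)$. Since $B^2=\frac14$ and $\kappa^2m\le1$, Cauchy–Schwarz gives the conditional bounds
$$\mathbb E[uu^\top]\preceq CmP,\qquad\mathbb E[HH^\top]\preceq CmP,\qquad\mathbb E[aa^\top]\preceq CP.\tag{11}$$
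Unconditionally, (8) and $\kappa\le\lambda$ give $\mathbb E\|Pq\|^2\le8m/\kappa$. The identity $\mathbb EN_0=I$ gives $\mathbb E[qq^\top]\preceq I/\kappa$. We bound the three terms of (10) in turn.

*Coarse term.* Under the product law of $Q$ and $O$, the variable $\langle a,q\rangle$ has mean zero. By the preceding bounds, its second moment is $O(m/\kappa)$ under both the joint law and the product law. As $\mathsf I(Q;O)\le\delta/\beta$, (1) and (3) give
$$\mathbb E\langle a,q\rangle\lesssim\sqrt{m\delta/(\beta\kappa)}=\sqrt{m\delta/\lambda}.$$

*Fine term.* The vector $a+\lambda u-\lambda H^\top q$ is a function of $(Q,O)$, so we may replace $e$ by $\bar e$ in the expectation. By (11) and (3),
$$\mathbb E\|a+\lambda u-\lambda H^\top q\|^2\lesssim m+\lambda^2m^2+\lambda^2m^2/\kappa\lesssim m.$$
Cauchy–Schwarz and (8) bound the mean of this term by $C\sqrt{m\delta/\lambda}$.

*Covariance term.* We may replace $N_0$ by $N$. Factoring $I-N=(I+N^{1/2})(I-N^{1/2})$ and using (8) and (11), we get
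$$\mathbb E\langle H,I-N\rangle\le\sqrt{\delta\;\mathbb E\|(I+N^{1/2})H\|_F^2}\le\sqrt{2\delta\;\mathbb E\operatorname{tr}\big(HH^\top(I+N_0)\big)}\lesssim m\sqrt\delta.$$
This suffices because $m\le1/\lambda$. $\square$

Lemmas 4 and 5 together prove (7).

*Remark.* The fine term explains the exponent $3/4$. Its squared size per unit of potential is of order $m/\lambda+\lambda m^2/\kappa$. Up to logarithms $\kappa$ is $1/d$, so the two parts balance at $\lambda=(md)^{-1/2}$, where both equal $m^{3/2}d^{1/2}$. The total potential supplies another factor $d$.

### 3.5 Regret Analysis

Inequality (7) bounds the loss from exploring the correct class. Bridge duels account for the other classes. Let $\bar r=\sum_{i,j}p_ip_jr_{ij}$, where the indices range over all $J+1$ classes.

**Lemma 6.** $\ \bar r\le3\sum_ip_ir_{ii}+C\sqrt{J\,\mathsf I(K;O)}+C/T$.

*Proof.* Let $\theta_{ij}$ be the mean of $B$ in a bridge duel $(i,j)$. Let $\theta'_{ij}$ be its mean given also $K=i$. We first show that
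$$n\theta'_{ij}\ge\tfrac\ell2r_{ij}-\tfrac{3\ell}2r_{ii}-C/T.\tag{12}$$
Put $h_k=f(Z_k)-f(Z_{k-1})$. Then $n\theta_{ij}'=\mathbb E[\sum_k\phi(h_k)\mid K=i]$.

*Case (C1).* By (5), we may restrict to $\|Z_0\|,\|Z_n\|\le2$ at a cost of $O(1/T)$. Then $|h_k|\le2L_vb$, and (2) gives $\phi(h_k)\ge\frac\ell2h_k-\ell\max\{-h_k,0\}$. The sequence $f(Z_k)$ is convex and nonnegative, so its total decrease is at most $f(Z_0)$. Summing over $k$ proves (12).

*Case (C2).* The inequality $|\phi(h)-\ell h|\le L_2h^2/2$ gives
$$\sum_k\phi(h_k)\ge\ell\big(f(Z_n)-f(Z_0)\big)-\frac{L_2L_v^2}{2n}\|A(Z_n-Z_0)\|^2.$$
By (C2) and (5), the squared norm has conditional mean at most $\frac2\alpha(r_{ii}+r_{ij})+C/T$. The choice of $n$ now gives (12).

Exchanging $i$ and $j$ exchanges the two proposed rankers in law. Hence $\theta_{ij}=-\theta_{ji}$, and $\sum_{i,j}p_ip_j\theta_{ij}=0$. The type is independent of $K$, so data processing and Pinsker's inequality give
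$$\mathsf I(K;O)\ge\sum_{i,j}p_i^2p_j(\theta'_{ij}-\theta_{ij})^2.$$
By Cauchy–Schwarz, $\sum_{i,j}p_ip_j\theta'_{ij}\le\sqrt{(J+1)\,\mathsf I(K;O)}$. Averaging (12) with weights $p_ip_j$ completes the proof. $\square$

**Theorem 1.** *Let $1\le m\le d$ and $T\ge2$. For each of the conditions (C1) and (C2), there is a randomized policy, observing $A_t$ only after duel $t$, such that in every environment satisfying that condition,*
$$\mathbb E[\mathrm{Reg}_T]\le C\,(md)^{3/4}\sqrt T\,\log^{5/2}(2dT).$$

*Proof.* We first bound the utility regret $\mathcal R=\sum_t[f_t(w_t)+f_t(w_t')]$.

*Step 1: a known prior.* Averaged over local types, each proposed ranker has expected loss $\bar r$. Averaged over bridge types, so does each endpoint $Z_0,Z_n$. By convexity, the expected utility regret of a round is at most $2\bar r$. Lemma 6, inequality (7), Lemma 1(a) and Lemma 2 give
$$\bar r\lesssim\sum_{j\le J}p_j\sqrt{m\Delta_j/\lambda}+\sqrt{J\,\mathsf I(K;O)}+\frac1T\lesssim\sqrt{Jm\Delta/\lambda}+\frac1T.$$
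The expected decreases of $\Phi$ sum to $O(d\iota)$. Also $J\lesssim\iota$ and $1/\lambda\lesssim\sqrt{md}\,\iota^3$. By Cauchy–Schwarz, Algorithm 1 satisfies
$$\mathbb E\mathcal R\lesssim\sqrt{Jm\,d\iota\,T/\lambda}+1\lesssim(md)^{3/4}\sqrt T\,\iota^{5/2}.\tag{13}$$

*Step 2: removing the prior.* Let $h=cT^{-2}$ for a small constant $c$. Fix a finite $h$-net of the ball of radius 2. Fix also a finite $h$-net, in operator norm, of the orthogonal projectors of rank at most $m$, and let $\tilde A_t$ be the rounding of $A_t$ to this net.

Call a policy *finite* if it proposes points of the first net and uses only the outcomes and the $\tilde A_t$. There are finitely many deterministic finite policies, and their utility regrets are uniformly bounded. We apply the minimax theorem for bounded games in which one player has finitely many pure strategies. It says that the best worst-case value of $\mathbb E\mathcal R$ over mixtures of these policies equals the supremum, over finitely supported priors, of their best Bayesian value. It therefore suffices to achieve (13) with a randomized finite policy for each such prior.

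Define the *rounded version* of an environment as follows. It runs the original environment on the rounded proposals, and replaces $(f_t,A_t)$ by $(\tilde f_t,\tilde A_t)$, where
$$\tilde f_t(w)=f_t\big(w^*+\tilde A_t(w-w^*)\big).$$
This function is differentiable, convex and $L_v$-Lipschitz. It vanishes at $w^*$ and depends only on $\tilde A_tw$. On the ball of radius 2 it is within $3L_vh$ of $f_t$. Rounding thus preserves (C1), and it preserves (C2) up to the permitted error $1/T$.

Run Algorithm 1 for the prior on rounded versions, and submit its rounded proposals to the original environment. This is a randomized finite policy. Couple its run with the run of Algorithm 1 against the rounded version.

By (5), the unrounded proposals leave the ball of radius 2 with probability $O(T^{-2})$ per round. While they stay inside and the runs agree, the losses and winning probabilities in the two runs differ by $O(h)$. The coupling therefore succeeds in all rounds with probability $1-O(1/T)$. All per-round losses have bounded second moments, so the two expected utility regrets differ by $O(\sqrt T)$. Hence some randomized finite policy satisfies (13) in every environment.

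*Step 3: preference regret.* Under (C1), we have $\phi(f_t(w))\le L_\sigma f_t(w)$. Under (C2), we use $\phi(f_t(w))\le\ell f_t(w)+\frac12L_2L_v^2\|A_t(w-w^*)\|^2$. For $\|w\|\le2$ this gives
$$\mathbb E[\phi(f_t(w))\mid\text{past}]\le\Big(\ell+\frac{L_2L_v^2}{2\alpha}\Big)\mathbb E[f_t(w)\mid\text{past}].$$
In both cases $\mathbb E[\mathrm{Reg}_T]\lesssim\mathbb E\mathcal R$. $\square$

## 4 Lower Bound

The bound of [1] does not depend on $d$, whereas Theorem 1 does. We show that this dependence cannot be removed. The construction combines the coordinate-cycling instance of Saha et al. [9] with a hidden-minimizer instance in the style of Shamir [16].

**Theorem 2.** *If $m\le\min\{d,\sqrt T\}$, then for every policy there is an environment satisfying (C1) in which*
$$\mathbb E[\mathrm{Reg}_T]\ge c\min\{\sqrt{mdT},\ \sqrt m\,T^{3/4}\}.$$

*Proof.* Let $k$ be the largest multiple of $m$ not exceeding $\min\{d,\sqrt T\}$, and put $a=\sqrt{k/T}$. Split the first $k$ coordinates into blocks of size $m$, and let $S_t$ cycle through the blocks. Draw these coordinates of $w^*$ independently with density $a^{-1}\cos^2(\pi x/(2a))$ on $[-a,a]$, and set the others to zero. Then $\|w^*\|\le a\sqrt k\le1$. Take $v_t=-f_t$, where
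$$f_t(w)=L_v\Big(\sqrt{a^2m+\|A_t(w-w^*)\|^2}-a\sqrt m\Big).$$
Since we average over $w^*$, we may assume that the policy is deterministic.

Because $0\le\sigma\le1$ and $\sigma'$ is $L_2$-Lipschitz,
$$(\sigma')^2\le2L_2\min\{\sigma,1-\sigma\}\le4L_2\,\sigma(1-\sigma).$$
The gradient of $f_t(w)-f_t(w')$ with respect to $w^*$ has norm at most $2L_v$. Each duel therefore adds at most $16L_2L_v^2$ to the trace of the Fisher information. If $F_i$ is the prior average of the Fisher information of all outcomes about $w_i^*$, then $\sum_{i\le k}F_i\lesssim T$.

For this prior, the van Trees inequality [17] states that every estimator of $w_i^*$ has mean squared error at least $(F_i+\pi^2/a^2)^{-1}$. Apply it to the coordinates of $\bar w_t$, obtained by clipping each coordinate of $w_t$ to $[-a,a]$.

Clipping does not increase $f_t$, and $\|A_t(\bar w_t-w^*)\|^2\le4a^2m$. Also $\phi$ is nondecreasing, with $\phi(x)\gtrsim x$ on $[0,L_v]$. It follows that
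$$\phi(f_t(w_t))\gtrsim\frac{\|A_t(\bar w_t-w^*)\|^2}{a\sqrt m}.$$
Each block occurs at least $Tm/(2k)$ times. By Jensen's inequality,
$$\mathbb E[\mathrm{Reg}_T]\gtrsim\frac{Tm}{k\,a\sqrt m}\sum_{i\le k}\frac1{F_i+\pi^2/a^2}\gtrsim Ta\sqrt m=\sqrt{mkT}.$$
Since $k\ge\frac12\min\{d,\sqrt T\}$, the theorem follows. $\square$

## 5 Conclusion

Document spaces revealed after each duel permit regret $\widetilde O((md)^{3/4}\sqrt T)$. This replaces the $T^{3/4}$ rate of document space projection by the optimal exponent of $T$, at a cost that is sublinear in the number of ranking features.

Two questions remain open. For large $T$, our upper and lower bounds differ by a factor $(md)^{1/4}$ and logarithms. In addition, our policy is obtained by duality, and we do not know whether the same rate is attainable in polynomial time.
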